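\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A Short Proof of the Covert Queueing Limits under Busy-Period Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bob runs an $M/M/1$ queue with service rate $\mu$ for a client, Willie, whose jobs arrive at a fixed rate $0<\lambda_w<\mu$. Bob secretly admits a second, independent Poisson stream while keeping the queue stable. For each of $n$ busy periods, Willie learns either (i) how many jobs were served or (ii) how long the period lasted. Sahithi, Yardi, and Ravi showed that, under a Kullback--Leibler covertness constraint, the largest expected number of extra jobs is of order $\sqrt n$ in both cases, and they determined the two constants. We give a short proof of these results that treats both statistics together. The Bessel function in the busy-period density is replaced by a power series that dominates its own derivatives term by term. Taylor's theorem then yields the constant without any differentiation under an integral sign. Counting short busy periods yields the detection result, even when the total load approaches one. We also prove that the constant for (ii) is strictly larger than the constant for (i).
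\end{abstract}

\section{Introduction}

Covert communication asks how much can be done on a monitored system before the monitor notices that anything is happening. For $n$ uses of a Gaussian channel, Bash \emph{et al.}~\cite{Bash} showed that the answer is of order $\sqrt n$ bits. Wang \emph{et al.}~\cite{Wang} found the constant in this \emph{square-root law} for Gaussian channels and for a class of discrete memoryless channels.

The same question arises for packets and jobs. Soltani \emph{et al.} obtained square-root laws for inserting packets into Poisson~\cite{Soltani15} and renewal~\cite{Soltani20} streams. Jiang \emph{et al.}~\cite{Jiang} studied how much service can be stolen from a FIFO server. Yardi and Bodas introduced the model considered here~\cite{YB}, and also analyzed a bufferless variant~\cite{YBMarkov}. In this model a server, Bob, adds jobs to the queue of a client, Willie, and reports one of two quantities for the $i$-th busy period:
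\begin{enumerate}
\item \emph{Statistic-1}: its job count $X_i$;
\item \emph{Statistic-2}: its length $Y_i$.
\end{enumerate}

The closest work to ours is that of Sahithi, Yardi, and Ravi~\cite{SYR}. They proved the square-root law for both statistics and computed the constants $K_X$ and $K_Y$. Theorems~\ref{thm:X} and~\ref{thm:Y} below are their results, and we know of no other proof. The hard part of~\cite{SYR} is the expansion of the Kullback--Leibler (KL) divergence for Statistic-2. It requires two differentiations under the integral sign, several applications of dominated convergence, a bound on a ratio of Bessel functions, and a tabulated Laplace transform. A further argument shows that the leading coefficient is positive, and detection is proved separately for each statistic.

Our proof needs none of these steps. It rests on two observations. First, the density of $Y$ is an exponential times a power series $F$ satisfying $0<F^{(j)}\le F/2$ for all $j\geq1$. The derivatives of $\log F$ are therefore bounded, so we can expand the log-likelihood pointwise and take a single expectation. Second, for either statistic, extra traffic lowers the probability of a suitable set of short busy periods at least linearly. This one inequality gives the positivity of the coefficient, forces covert insertion rates to vanish, and supplies Willie's test.

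The surrounding framework is not new. Expanding the KL divergence under an integrable bound on the third derivative of the log-likelihood is classical~\cite[Ch.~2]{Kullback}, and Fisher information already appears in the covert settings of~\cite{Wang,Jiang}. The use of Pinsker's and Chebyshev's inequalities follows~\cite{Bash}. As in~\cite{SYR}, we use nonnegativity to remove the linear term, and we pass from the expansion to the constant in the same way.

The shorter argument also proves slightly more. The detection proofs in~\cite{SYR} assume that the total load stays bounded away from one, whereas ours needs only stability. The remainder for Statistic-2 improves from $o(\lambda_b^2)$ to $O(\lambda_b^3)$. Finally, we prove $K_X<K_Y$, which repairs and strengthens the comparison made in~\cite{SYR}.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:disc} compares the constants, and Section~\ref{sec:concl} concludes. The appendices contain the log-likelihood computations for the two statistics.

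\section{Preliminaries and Problem formulation}
\label{sec:model}

\subsection{Preliminaries}

Take an $M/M/1$ queue with service rate $\mu$ and arrival rate $\xi\in(0,\mu)$. Its busy periods, also called \emph{sessions}, are i.i.d. The job count $X$ and the length $Y$ of a session have the classical distributions~\cite[Ch.~5]{Kleinrock}
\begin{align}
f_\xi(x)&=\frac1x\binom{2x-2}{x-1}\frac{\xi^{x-1}\mu^x}{(\xi+\mu)^{2x-1}}, && x=1,2,\ldots,
\label{eq:f}\\
g_\xi(y)&=e^{-(\xi+\mu)y}\sqrt{\frac{\mu}{\xi}}\,\frac{I_1(2y\sqrt{\xi\mu})}{y}, && y>0,
\label{eq:g}
\end{align}
with moments
\begin{equation}
\E[X]=\frac{\mu}{\mu-\xi},\ \ \E[Y]=\frac{1}{\mu-\xi},\ \ \E[Y^2]=\frac{2\mu}{(\mu-\xi)^3}.
\label{eq:moments}
\end{equation}
The modified Bessel functions are defined by
\begin{equation}
I_\nu(2\sqrt z)=z^{\nu/2}\sum_{k\ge0}\frac{z^k}{k!\,(k+\nu)!},\qquad \nu=0,1.
\label{eq:bessel}
\end{equation}

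Logarithms are natural. We use Pinsker's inequality in the form $\KL(P\|Q)\ge 2(P(A)-Q(A))^2$ for every event $A$~\cite[Ch.~11]{CT}. The symbols $O$, $o$, $\Theta$, and $\omega$ have their usual meanings, with constants that may depend on the fixed parameters.

\subsection{Problem formulation}

We use the formulation of~\cite{SYR}. Fix Willie's arrival rate $\lambda_w\in(0,\mu)$. Bob may add an independent Poisson stream of rate $\lambda_b=\lambda_b(n)$, where throughout
\[
0\le\lambda_b(n)<\mu-\lambda_w .
\]
Willie sees the values $U_1,\ldots,U_n$ of a statistic $U\in\{X,Y\}$ in $n$ sessions and tests
\[
H_0:\xi=\lambda_w\qquad\text{against}\qquad H_1:\xi=\lambda_w+\lambda_b .
\]
His false-alarm and missed-detection probabilities are $\alpha_n$ and $\beta_n$. We write $\E_0$ for expectation under $H_0$.

Let $p_\xi$ be $f_\xi$ if $U=X$ and $g_\xi$ if $U=Y$, and set
\[
D(b)\triangleq\KL(p_{\lambda_w}\|p_{\lambda_w+b})
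=\E_0\!\left[\log\frac{p_{\lambda_w}(U)}{p_{\lambda_w+b}(U)}\right].
\]
This also makes sense for $-\lambda_w<b<0$. By independence, the divergence between the two laws of $(U_1,\ldots,U_n)$ is $nD(\lambda_b)$.

\begin{definition}
Fix $\delta\in(0,1)$. The sequence $\{\lambda_b(n)\}$ is \emph{$\delta$-covert} for $U$ if $\limsup_{n\to\infty}nD(\lambda_b(n))\le\delta$.
\end{definition}

Under $H_1$, each job is Bob's with probability $\lambda_b/(\lambda_w+\lambda_b)$. By~\eqref{eq:moments}, the expected number of his jobs in $n$ sessions is
\begin{equation}
E_b(n)=n\lambda_b\,h(\lambda_b),\quad
h(b)\triangleq\frac{\mu}{(\lambda_w+b)(\mu-\lambda_w-b)}.
\label{eq:Eb}
\end{equation}

\begin{definition}
\label{def:K}
The \emph{covert queueing constant} $K_U$ equals $K$ if both of the following hold:
\begin{enumerate}
\item some $\delta$-covert sequence has $E_b(n)/\sqrt{n\delta}\to K$;
\item every $\delta$-covert sequence has $\limsup_{n}E_b(n)/\sqrt{n\delta}\le K$.
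\end{enumerate}
\end{definition}

These are the achievability and converse statements by which~\cite{SYR} identifies $K_U$. When $0<K_U<\infty$, they show in particular that the optimal covert scaling is $E^*_{b,U}(n)=\Theta(\sqrt n)$.

\section{Main results}
\label{sec:main}

We first reduce the problem to two properties of the log-likelihood. We then state these properties for $U=X$ in Section~\ref{sec:X} and for $U=Y$ in Section~\ref{sec:Y}. Write
\[
\ell_j(\xi,u)\triangleq\frac{\partial^j}{\partial\xi^j}\log p_\xi(u),\qquad j=1,2,3.
\]
These derivatives exist, since~\eqref{eq:f} and~\eqref{eq:g} are positive and smooth in $\xi$.

\begin{proposition}
\label{prop:main}
Suppose that the following two conditions hold.
\begin{enumerate}
\item[(a)] There is a function $M$ with $\E_0[M(U)]<\infty$ such that $|\ell_j(\xi,u)|\le M(u)$ for $j=1,2,3$, all $u$, and $\lambda_w/2\le\xi<\mu$.
\item[(b)] There is a set $A$ of probability $q>0$ under $H_0$ such that $\ell_1(\xi,u)\le-1/(4\mu)$ for $u\in A$ and $\lambda_w\le\xi<\mu$.
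\end{enumerate}
Put $c_U\triangleq-\frac12\E_0[\ell_2(\lambda_w,U)]$. Then $c_U>0$ and
\begin{equation}
K_U=\frac{\mu}{\lambda_w(\mu-\lambda_w)\sqrt{c_U}}.
\label{eq:K}
\end{equation}
Moreover, if $E_b(n)=\omega(\sqrt n)$, then Willie has a test with $\alpha_n+\beta_n\to0$.
\end{proposition}

\begin{proof}
Apply Taylor's theorem to $\xi\mapsto\log p_\xi(u)$ at $\lambda_w$ and take the expectation. By (a), for $-\lambda_w/2\le b<\mu-\lambda_w$,
\[
\bigl|D(b)+b\,\E_0[\ell_1(\lambda_w,U)]-c_Ub^2\bigr|\le\tfrac16|b|^3\,\E_0[M(U)].
\]
Since $D(b)\ge0$ for both signs of $b$, the linear term must vanish. Thus
\begin{equation}
\E_0[\ell_1(\lambda_w,U)]=0,\qquad D(b)=c_Ub^2+O(|b|^3).
\label{eq:local}
\end{equation}

Now let $0\le b<\mu-\lambda_w$. Integrating (b) over $\xi$ gives $p_{\lambda_w+b}\le e^{-b/(4\mu)}p_{\lambda_w}$ on $A$. Since $e^{-t}\le1-t/2$ for $t\in[0,1]$, the probability of $A$ at rate $\lambda_w+b$ satisfies
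\begin{equation}
\mathbb{P}_{\lambda_w+b}(U\in A)\le q-\kappa b,\qquad\kappa\triangleq\frac{q}{8\mu}.
\label{eq:gap}
\end{equation}
Pinsker's inequality turns this into
\begin{equation}
D(b)\ge2\kappa^2b^2,\qquad 0\le b<\mu-\lambda_w.
\label{eq:global}
\end{equation}
Comparing with~\eqref{eq:local} shows that $c_U>0$.

\emph{Achievability:} For large $n$, take $\lambda_b(n)=\sqrt{\delta/(nc_U)}$. Then $nD(\lambda_b(n))\to\delta$ by~\eqref{eq:local}. By~\eqref{eq:Eb}, $E_b(n)/\sqrt{n\delta}$ tends to $h(0)/\sqrt{c_U}$, which is the right side of~\eqref{eq:K}.

\emph{Converse:} A $\delta$-covert sequence has $\lambda_b(n)\to0$ by~\eqref{eq:global}. Hence~\eqref{eq:local} gives $\limsup_n n\lambda_b(n)^2\le\delta/c_U$, and~\eqref{eq:Eb} gives $\limsup_nE_b(n)/\sqrt{n\delta}\le h(0)/\sqrt{c_U}$.

\emph{Detection:} Let $E_b(n)=\omega(\sqrt n)$. Because $h(b)\le2h(0)$ for $0\le b\le(\mu-\lambda_w)/2$, we have
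\[
\lambda_b(n)\ge\min\left\{\frac{\mu-\lambda_w}{2},\ \frac{E_b(n)}{2nh(0)}\right\},
\]
and so $n\lambda_b(n)^2\to\infty$. Let $T$ be the fraction of sessions with $U_i\in A$. Willie decides $H_1$ when $T\le q-\kappa\lambda_b/2$. The mean of $T$ is $q$ under $H_0$, and by~\eqref{eq:gap} it is at most $q-\kappa\lambda_b$ under $H_1$. Its variance is at most $1/(4n)$ in both cases. Chebyshev's inequality gives
\[
\alpha_n+\beta_n\le\frac{2}{\kappa^2\,n\lambda_b(n)^2}\to0.\qedhere
\]
\end{proof}

\subsection{Results on Statistic $U=X$}
\label{sec:X}

Here Willie counts the sessions that contain a single job.

\begin{lemma}
\label{lem:X}
For $U=X$, conditions (a) and (b) hold with $A=\{1\}$, and
\[
c_X=\frac{\mu}{2\lambda_w(\mu^2-\lambda_w^2)}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:X}.
\end{proof}

\begin{theorem}
\label{thm:X}
Let $0<\lambda_w<\mu$ and $0<\delta<1$, and let Willie observe the job count of each session. Then $E^*_{b,X}(n)=\Theta(\sqrt n)$ and
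\[
K_X=\sqrt{\frac{2\mu(\mu+\lambda_w)}{\lambda_w(\mu-\lambda_w)}}.
\]
If $E_b(n)=\omega(\sqrt n)$, then some test has $\alpha_n+\beta_n\to0$.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:main} and Lemma~\ref{lem:X}.
\end{proof}

\subsection{Results on Statistic $U=Y$}
\label{sec:Y}

Here Willie counts the sessions that last between one half and one mean service time. As in~\cite{SYR}, define
\begin{align*}
J(\lambda_w,\mu)&\triangleq\int_0^\infty ye^{-(\mu+\lambda_w)y}\,\frac{I_0^2(2y\sqrt{\mu\lambda_w})}{I_1(2y\sqrt{\mu\lambda_w})}\,dy,\\
C(\lambda_w,\mu)&\triangleq\frac12\biggl[\frac{\mu^{3/2}}{\lambda_w^{3/2}}J(\lambda_w,\mu)-\frac{2\mu^2}{\lambda_w(\mu-\lambda_w)^3}-\frac1{\lambda_w^2}\biggr].
\end{align*}

\begin{lemma}
\label{lem:Y}
For $U=Y$, conditions (a) and (b) hold with $A=[1/(2\mu),1/\mu]$, and $c_Y=C(\lambda_w,\mu)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:Y}.
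\end{proof}

\begin{theorem}
\label{thm:Y}
Let $0<\lambda_w<\mu$ and $0<\delta<1$, and let Willie observe the length of each session. Then $0<C(\lambda_w,\mu)<\infty$, $E^*_{b,Y}(n)=\Theta(\sqrt n)$, and
\[
K_Y=\frac{\mu}{\lambda_w(\mu-\lambda_w)\sqrt{C(\lambda_w,\mu)}}.
\]
If $E_b(n)=\omega(\sqrt n)$, then some test has $\alpha_n+\beta_n\to0$.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:main} and Lemma~\ref{lem:Y}.
\end{proof}

\section{Discussion}
\label{sec:disc}

It remains to ask which statistic lets Bob insert more jobs. In~\cite[Sec.~IV]{SYR}, the inequality $K_X\le K_Y$ is derived by data processing, from the premise that the law of $Y$ given $X$ is the same under both hypotheses. This premise fails. A session has exactly one job when the first service ends before the next arrival, so
\[
\mathbb{P}_\xi(X=1,\ Y\in dy)=\mu e^{-\mu y}e^{-\xi y}\,dy.
\]
Given $X=1$, the length is therefore exponential with rate $\xi+\mu$, which depends on the hypothesis. The formulas for $K_X$ and $K_Y$ are unaffected, and the inequality itself holds in a stronger form.

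\begin{proposition}
\label{prop:compare}
For $0<\lambda_w<\mu$,
\[
K_Y\ge\sqrt{\frac{2\mu}{\mu+\lambda_w}}\;K_X>K_X.
\]
\end{proposition}

\begin{proof}
Let $\varphi(z)=\log\bigl(I_1(2\sqrt z)/\sqrt z\bigr)$, as in Appendix~\ref{app:Y}. Poisson's integral for $I_1$~\cite[Eq.~(9.6.18)]{AS} states that
\begin{equation}
e^{\varphi(t^2)}=\frac2\pi\int_{-1}^1e^{2ts}\sqrt{1-s^2}\,ds.
\label{eq:poisson}
\end{equation}
By H\"older's inequality, $t\mapsto\varphi(t^2)$ is convex. Differentiating it twice gives $-z\varphi''(z)\le\varphi'(z)/2$. Substituting this in the formulas~\eqref{eq:ellY} for $\ell_1$ and $\ell_2$, with $z=\lambda_w\mu y^2$, yields
\[
-\ell_2(\lambda_w,y)\le\frac{\mu y^2\varphi'(z)}{2\lambda_w}=\frac{\ell_1(\lambda_w,y)+y}{2\lambda_w}.
\]
Take expectations and use~\eqref{eq:local} and~\eqref{eq:moments} to obtain
\[
c_Y\le\frac{1}{4\lambda_w(\mu-\lambda_w)}=\frac{\mu+\lambda_w}{2\mu}\,c_X.
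\]
The claim follows from~\eqref{eq:K}.
\end{proof}

The Bessel facts in this proof are known. Formula~\eqref{eq:poisson} expresses the busy-period density as a mixture of exponentials, a representation studied by Abate and Whitt~\cite{AW}. The convexity inequality is equivalent to a bound of Amos~\cite{Amos} on $I_2/I_1$.

The explicit constant $K_X$ tends to infinity as $\lambda_w\to0$ and as $\lambda_w\to\mu$. By Proposition~\ref{prop:compare}, so does $K_Y$, as the plots in~\cite{SYR} suggested.

\section{Conclusion and future work}
\label{sec:concl}

For Poisson insertion into a stable $M/M/1$ queue, the square-root laws and constants of~\cite{SYR} follow from two pointwise bounds on the log-likelihood. For the session length, both bounds come from comparing the coefficients of a power series with those of its derivatives. Adding one convexity inequality shows that $K_X<K_Y$.

Proposition~\ref{prop:main} uses little about the queue beyond~\eqref{eq:Eb}. It would be interesting to know which other service-time distributions admit bounds like (a) and (b), and whether $K_X<K_Y$ persists for them.

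\appendices

\section{Proof of Lemma~\ref{lem:X}}
\label{app:X}

From~\eqref{eq:f},
\[
\ell_1(\xi,x)=\frac{x-1}{\xi}-\frac{2x-1}{\xi+\mu}.
\]
For $\xi\ge\lambda_w/2$, this function and its first two derivatives in $\xi$ are bounded in absolute value by a constant times $x$. Since $\E_0[X]<\infty$, (a) holds. Also $f_{\lambda_w}(1)>0$ and $\ell_1(\xi,1)=-1/(\xi+\mu)\le-1/(2\mu)$, so (b) holds. Finally, by~\eqref{eq:moments},
\begin{align*}
2c_X&=\frac{\E_0[X]-1}{\lambda_w^2}-\frac{2\E_0[X]-1}{(\lambda_w+\mu)^2}\\
&=\frac{1}{\mu-\lambda_w}\left(\frac1{\lambda_w}-\frac1{\mu+\lambda_w}\right)
=\frac{\mu}{\lambda_w(\mu^2-\lambda_w^2)}.
\end{align*}
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:Y}}
\label{app:Y}

For $z\ge0$, let
\[
F(z)\triangleq\sum_{k\ge0}\frac{z^k}{k!\,(k+1)!},\qquad\varphi\triangleq\log F.
\]
By~\eqref{eq:g} and~\eqref{eq:bessel}, $g_\xi(y)=\mu e^{-(\xi+\mu)y}F(z)$ with $z=\xi\mu y^2$. Hence
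\begin{equation}
\begin{aligned}
\ell_1(\xi,y)&=-y+\mu y^2\varphi'(z),\\
\ell_j(\xi,y)&=(\mu y^2)^j\varphi^{(j)}(z),\qquad j=2,3.
\end{aligned}
\label{eq:ellY}
\end{equation}
For $j\ge1$, a term-by-term comparison gives
\begin{equation}
0<F^{(j)}(z)=\sum_{k\ge0}\frac{z^k}{k!\,(k+j+1)!}\le\frac12F(z).
\label{eq:key}
\end{equation}

\emph{Condition (a):} The functions $\varphi'$, $\varphi''$, and $\varphi'''$ are polynomials in the ratios $F^{(j)}/F$, so they are bounded by~\eqref{eq:key}. In view of~\eqref{eq:ellY}, we may take $M(y)$ to be a constant times $1+y^6$. Since $F(z)\le(\sum_kz^{k/2}/k!)^2=e^{2\sqrt z}$, we have $g_{\lambda_w}(y)\le\mu e^{-(\sqrt\mu-\sqrt{\lambda_w})^2y}$. Thus $\E_0[M(Y)]<\infty$.

\emph{Condition (b):} By~\eqref{eq:key}, $\varphi'\le1/2$. For $1/(2\mu)\le y\le1/\mu$, it follows that
\[
\ell_1(\xi,y)\le-y+\frac{\mu y^2}{2}\le-\frac y2\le-\frac1{4\mu}.
\]
This interval has positive probability because $g_{\lambda_w}>0$.

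\emph{The constant:} Let $G(z)=zF(z)=\sqrt z\,I_1(2\sqrt z)$. Differentiating the series gives $G'(z)=I_0(2\sqrt z)$ and $G''(z)=G(z)/z$. Since $\varphi=\log G-\log z$ for $z>0$,
\[
-z^2\varphi''(z)=z^2\frac{G'^2}{G^2}-z^2\frac{G''}{G}-1
=z\,\frac{I_0^2(2\sqrt z)}{I_1^2(2\sqrt z)}-z-1.
\]
Set $z=\lambda_w\mu y^2$ and divide by $\lambda_w^2$. By~\eqref{eq:ellY},
\[
-\ell_2(\lambda_w,y)=\frac{\mu y^2}{\lambda_w}\,\frac{I_0^2(2y\sqrt{\mu\lambda_w})}{I_1^2(2y\sqrt{\mu\lambda_w})}-\frac{\mu y^2}{\lambda_w}-\frac1{\lambda_w^2}.
\]
Integrate against $g_{\lambda_w}$, using~\eqref{eq:g} for the first term and~\eqref{eq:moments} for the second. The result is
\[
2c_Y=\frac{\mu^{3/2}}{\lambda_w^{3/2}}J(\lambda_w,\mu)-\frac{2\mu^2}{\lambda_w(\mu-\lambda_w)^3}-\frac1{\lambda_w^2},
\]
which is $2C(\lambda_w,\mu)$. It is finite by (a).
\hfill$\blacksquare$

\end{document}
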